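\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\bi}{\mathbf{i}}

\journalname{-}

\begin{document}

\title{Existence of Convergent SQPCC Sequences Is Undecidable Just Above a Sharp Kappa Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Sequential quadratic programming with complementarity constraints (SQPCC) has nonconvex subproblems, so one starting point can produce many sequences of S-stationary subproblem solutions.
Nurkanovi\'c recently showed that, under MPCC--LICQ and MPCC--SSOSC, at least one of them converges locally if $\gamma\kappa<1/3$.
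Here $\kappa$ bounds the Hessian error and $\gamma$ measures the sensitivity of the solution.
This paper determines how far that condition can be relaxed.
The constant $1/3$ can be raised to $1/2$, and convergence can fail at $1/2$.
Our main result is that, for every $\kappa_*>1/2$, no algorithm decides whether convergent sequences exist near the solution among problems with $\gamma\kappa<\kappa_*$.
This holds for strongly convex quadratic objectives in a fixed number of variables, with simple bounds, a single complementarity pair and a fixed diagonal Hessian approximation.
Two decidable cases delimit the result.
For quadratic objectives, affine constraints, MPCC--LICQ and a constant positive definite Hessian approximation, we give an exact and decidable criterion for uniform linear convergence of all local sequences.
Under partial upper-level strict complementarity, the same criterion characterizes the existence of locally convergent sequences.
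\end{abstract}

\section{Introduction}\label{sec:intro}
We consider mathematical programs with complementarity constraints (MPCCs),
\begin{equation}\label{eq:mpcc}
\min_{w\in\R^n}\ f(w)\quad\mathrm{s.t.}\quad h(w)=0,\quad g(w)\le0,\quad 0\le G(w)\perp H(w)\ge0,
\end{equation}
with twice continuously differentiable functions.
The SQPCC method of Scholtes~\cite{Scholtes2004} linearizes $h,g,G,H$ and keeps the complementarity relation.
Each step computes a strongly stationary (S-stationary) point of a quadratic program with complementarity constraints (QPCC).
There can be several such points even when the QPCC has a strongly convex objective.

Early local results rely on strict complementarity~\cite{Scholtes2004} or on an explicit choice of branch~\cite{Luo1996}.
Nurkanovi\'c~\cite[Sec.~5.2]{Nurkanovic2026} removed these requirements and allowed inexact Hessians.
Building on the analysis of sequential quadratic programming (SQP) by Bonnans~\cite{Bonnans1994}, he showed that from every starting point near a regular solution there \emph{exists} a convergent SQPCC sequence, provided that the Hessian errors are bounded by some $\kappa<1/(3\gamma)$.
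The existential form reconciles his theorem with an example of Leyffer and Munson~\cite{Leyffer2007}, in which one sequence converges to a spurious point.

For SQP, better conditions of two kinds are available.
Tran Dinh, Savorgnan and Diehl~\cite{TranDinh2012} allow $\kappa<1/(2\gamma)$, with the error measured at the solution.
Under strict complementarity, such norm bounds can be replaced by an eigenvalue test that gives the exact linear rate; see~\cite{Messerer2021}.
We ask whether the existence theorem for SQPCC can be improved in the same two ways.
The better constant does carry over.
However, no exact test that an algorithm can evaluate exists, even for problems arbitrarily close to the threshold.

The closest negative results that we know come from control theory.
Stability of saturated linear systems is undecidable~\cite{Blondel2001}.
Jungers and Mason~\cite{Jungers2017} proved the same for the existence of stabilizing switching signals for switched linear systems.
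These reductions use general matrices.
For a quadratic problem with affine constraints, SQPCC is governed by two symmetric matrices, and the admissible choices are dictated by S-stationarity.
This restriction matters: Section~\ref{sec:criterion} shows that symmetry makes the neighboring convergence questions decidable.
To our knowledge, no undecidability result for SQPCC has appeared before.

Our construction borrows two classical devices.
One is the encoding of Post's correspondence problem by matrix products~\cite{Paterson1970,Blondel2003}.
The other is the use of graded weights to make a symmetric network imitate a directed one; see, for example,~\cite{Orponen1996}.
Graded weights give only approximate control of real-valued iterates.
The main work is to obtain from them an exact computation of unbounded length, and to let its outcome decide convergence from every starting point.

\subsection{Contributions.}
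\begin{enumerate}
\item Theorem~\ref{th:half} replaces $1/3$ by $1/2$ under the regularity assumptions of~\cite{Nurkanovic2026}.
It covers every sequence that stays near the solution.
Example~\ref{ex:sharp} shows that the constant is sharp.
\item Theorem~\ref{th:criterion} treats quadratic objectives and affine constraints under MPCC--LICQ, with a constant positive definite Hessian approximation.
It gives an exact, decidable criterion for uniform local convergence.
Under the partial upper-level strict complementarity condition (PULSC) of~\cite{Nurkanovic2026}, it also decides existential local convergence.
\item Theorem~\ref{th:main}, the main result, shows that existential local convergence becomes undecidable if one pair violates PULSC.
The examples have $171$ variables, weakly active bounds and one complementarity pair, and $\gamma\kappa$ is arbitrarily close to $1/2$.
\item Corollary~\ref{cor:consequences} concerns those examples that do have convergent sequences.
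The starting radius needed to keep such a sequence in the unit ball has no computable lower bound.
Moreover, solving the QPCCs globally causes divergence from an open set of starting points.
\end{enumerate}

\subsection{Outline.}
Section~\ref{sec:prelim} fixes the setting.
Sections~\ref{sec:below} and~\ref{sec:criterion} contain the positive results.
Section~\ref{sec:undecidable} proves undecidability, and Section~\ref{sec:conclusion} lists open questions.

\subsection{Notation.}
Norms without a subscript are Euclidean or spectral, and $\|v\|_B^2=v^\top Bv$.
The open ball of radius $\varepsilon$ around $\bar z$ is $\B_\varepsilon(\bar z)$.
Superscripts count iterations.
We write $I$ for an identity matrix, $\mathbf 1$ for a vector of ones, and $[\,\cdot\,]_+$ for the componentwise positive part.
The symbol $1_{\{P\}}$ equals $1$ if $P$ holds and $0$ otherwise.

\section{Preliminaries on MPCCs and the SQPCC method}\label{sec:prelim}
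\subsection{Stationarity and regularity}
We follow the terminology of~\cite{Nurkanovic2026,Scheel2000}.
Let $z=(w,\lambda,\mu,\xi,\nu)$ and
\begin{align*}
\Lag(z)&=f(w)+\lambda^\top h(w)+\mu^\top g(w)-\xi^\top G(w)-\nu^\top H(w),\\
\Psi(z)&=\big(\nabla_w\Lag(z),\,h(w),\,-g(w),\,G(w),\,H(w)\big).
\end{align*}
At a feasible point $\bar w$, the sets $\I_{0+}$, $\I_{+0}$ and $\I_{00}$ contain the pairs with $G_i=0<H_i$, with $G_i>0=H_i$, and with $G_i=H_i=0$, respectively.
The point $\bar z$ is \emph{S-stationary} if $\bar w$ is feasible, $\nabla_w\Lag(\bar z)=0$, the multiplier of every constraint function that is nonzero at $\bar w$ vanishes, $\bar\mu\ge0$, and $\bar\xi_i,\bar\nu_i\ge0$ for $i\in\I_{00}$.
\emph{PULSC} holds if, in addition, $\bar\xi_i+\bar\nu_i>0$ for all $i\in\I_{00}$.
\emph{MPCC--LICQ} requires that the components of $h,g,G,H$ vanishing at $\bar w$ have linearly independent gradients there.
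A local minimizer that satisfies MPCC--LICQ is S-stationary~\cite{Scheel2000}.

A \emph{branch} at $\bar w$ is given by a set $\I$ with $\I_{0+}\subseteq\I\subseteq\I_{0+}\cup\I_{00}$.
It replaces complementarity by $G_i=0\le H_i$ for $i\in\I$ and by $G_i\ge0=H_i$ for $i\notin\I$.
Its Karush--Kuhn--Tucker (KKT) conditions are $0\in\Psi(z)+N_\I(z)$, where $N_\I$ is the normal cone map of
\[
\{z\mid \mu\ge0,\ \nu_i\ge0\ (i\in\I),\ \xi_i\ge0\ (i\notin\I)\}.
\]
\emph{MPCC--SSOSC} means that every branch satisfies the strong second-order sufficient condition at $\bar z$.

\begin{definition}\label{def:gamma}
A number $\gamma>0$ is a \emph{sensitivity constant} at an S-stationary point $\bar z$ if, for all $z$ near $\bar z$ and all branches $\I$,
\begin{equation}\label{eq:gamma}
r\in\Psi(z)+N_\I(z)\quad\Longrightarrow\quad\|z-\bar z\|\le\gamma\|r\|.
\end{equation}
\end{definition}
Under MPCC--LICQ and MPCC--SSOSC, each branch has a locally unique and Lipschitz continuous solution map $r\mapsto z(r)$~\cite{Robinson1980}.
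The constant $\gamma$ of~\cite{Nurkanovic2026} is the largest of the Lipschitz constants of these maps, and it satisfies Definition~\ref{def:gamma}.

\subsection{Method statement}
Given $z^k$ and a symmetric positive definite matrix $B^k$, the subproblem is
\begin{equation}\label{eq:qpcc}
\begin{aligned}
\min_{\Delta w}\ \ &\nabla f(w^k)^\top\Delta w+\tfrac12\Delta w^\top B^k\Delta w\\
\mathrm{s.t.}\ \ &h(w^k)+\nabla h(w^k)^\top\Delta w=0,\qquad g(w^k)+\nabla g(w^k)^\top\Delta w\le0,\\
&0\le G(w^k)+\nabla G(w^k)^\top\Delta w\ \perp\ H(w^k)+\nabla H(w^k)^\top\Delta w\ge0.
\end{aligned}
\end{equation}
A \emph{successor} $z^{k+1}$ of $z^k$ consists of $w^k+\Delta w$, where $\Delta w$ is any S-stationary point of~\eqref{eq:qpcc}, and of its multipliers.
An \emph{SQPCC sequence} is a finite or infinite sequence in which each point after the first is a successor of the previous one.
The $\omega$-condition asks that $\nabla\Psi$ be Lipschitz continuous near $\bar z$ with constant $\omega$.
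The $\kappa$-condition is
\begin{equation}\label{eq:kappa}
\|B^k-\nabla^2_{ww}\Lag(z^k)\|\le\kappa^k\le\kappa .
\end{equation}

\begin{definition}\label{def:conv}
\emph{Existential local convergence} holds at $\bar z$ if for every $\varepsilon>0$ there is $\varepsilon'>0$ such that each $z^0\in\B_{\varepsilon'}(\bar z)$ starts an SQPCC sequence that stays in $\B_\varepsilon(\bar z)$ and converges to $\bar z$.

\emph{Uniform local convergence} holds at $\bar z$ if there are $\rho,C>0$ and $q\in(0,1)$ such that every finite SQPCC sequence in $\B_\rho(\bar z)$ satisfies $\|z^k-\bar z\|\le Cq^k\|z^0-\bar z\|$.
\end{definition}

\section{Convergence below the threshold}\label{sec:below}
\subsection{Local convergence}
The estimate below uses the residual argument of~\cite{Bonnans1994,Nurkanovic2026}.
The resulting constant is the one known for SQP from~\cite{TranDinh2012}.

\begin{theorem}[Convergence for $\gamma\kappa<1/2$]\label{th:half}
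Let $\bar z$ be S-stationary and satisfy MPCC--LICQ and the $\omega$-condition.
Let $\gamma$ be a sensitivity constant at $\bar z$, and let $\gamma\kappa<1/2$.
Then the following holds for all sufficiently small $\varepsilon>0$.
If $z^k\in\B_\varepsilon(\bar z)$ and $B^k$ is positive definite and satisfies~\eqref{eq:kappa}, then $z^k$ has a successor in $\B_\varepsilon(\bar z)$.
Every such successor satisfies
\begin{equation}\label{eq:contraction}
\|z^{k+1}-\bar z\|\le\frac{\alpha_k}{1-\alpha_k}\|z^k-\bar z\|,
\qquad
\alpha_k:=\gamma\big(\kappa^k+\omega\|z^k-\bar z\|\big)\le\gamma(\kappa+\omega\varepsilon)<\tfrac12 .
\end{equation}
\end{theorem}
\textit{Proof.}
\textbf{Part I: the estimate.}
Choose $\varepsilon_1$ with $\gamma(\kappa+\omega\varepsilon_1)<1/2$ such that~\eqref{eq:gamma} and the $\omega$-condition hold on $\B_{\varepsilon_1}(\bar z)$.
Shrink it so that, for $z^k,z^{k+1}\in\B_{\varepsilon_1}(\bar z)$, every constraint function that is nonzero at $\bar w$ keeps its sign in~\eqref{eq:qpcc}.
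A successor in this ball is then a KKT point of a branch of~\eqref{eq:qpcc} whose index set $\I$ is a branch at $\bar w$.
That is,
\[
0\in\Psi(z^k)+J^k(z^{k+1}-z^k)+N_\I(z^{k+1}),
\]
where $J^k$ is the Jacobian of $\Psi$ at $z^k$ with the Hessian block replaced by $B^k$.
Hence $r=\Psi(z^{k+1})-\Psi(z^k)-J^k(z^{k+1}-z^k)$ belongs to $\Psi(z^{k+1})+N_\I(z^{k+1})$, and~\eqref{eq:gamma} gives
\begin{equation}\label{eq:residual}
\|z^{k+1}-\bar z\|\le\gamma\Big(\kappa^k+\frac\omega2\|z^{k+1}-z^k\|\Big)\|z^{k+1}-z^k\|.
\end{equation}
The right-hand side is at most $\frac12\|z^{k+1}-z^k\|$, so $\|z^{k+1}-\bar z\|\le\|z^k-\bar z\|$.
It is therefore also at most $\alpha_k(\|z^{k+1}-\bar z\|+\|z^k-\bar z\|)$, which proves~\eqref{eq:contraction}.

\textbf{Part II: existence.}
By Part~I, it suffices to find a successor in $\B_{\varepsilon_1}(\bar z)$ whenever $z^k$ is close enough to $\bar z$.
Suppose that this fails for points $z_j\to\bar z$ and admissible matrices $B_j$.
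We may assume that $B_j$ converges to a positive semidefinite matrix $B_\infty$.

Fix a branch at $\bar w$.
Its quadratic program (QP) with data $(\bar z,B_\infty)$ is convex and has the minimizer $0$, with the multipliers of $\bar z$.
The minimizers of a convex QP form a convex set and share their multipliers.
A second minimizer would thus give KKT points different from, and arbitrarily close to, $\bar z$.
This contradicts~\eqref{eq:residual} with $z^k=\bar z$, since that inequality holds for all KKT points of the branch QP in $\B_{\varepsilon_1}(\bar z)$.

By linear independence, the branch QP with data $(z_j,B_j)$ has feasible points $d_j\to0$.
Let $\hat d_j$ be its minimizer.
Suppose that $\|\hat d_j\|\ge\beta>0$ along a subsequence.
Then the segment from $d_j$ to $\hat d_j$ contains a feasible point of norm $\beta$ whose objective value is at most that of $d_j$.
A limit of these points is a second minimizer of the limiting QP.
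Hence $\hat d_j\to0$.

Now take the branch with the smallest optimal value.
In a fixed neighborhood of $0$, the branches cover the feasible set of~\eqref{eq:qpcc}.
For large $j$, the minimizer of this branch is therefore a local minimizer of~\eqref{eq:qpcc}.
It satisfies MPCC--LICQ, so it is S-stationary.
By linear independence, its multipliers tend to those of $\bar z$.
This gives a successor in $\B_{\varepsilon_1}(\bar z)$, a contradiction.
\qed

\subsection{A model problem}
All our examples have the following form.
Write $w=(s,x,y,w_4,\dots,w_n)$, let $\mathcal N\subseteq\{4,\dots,n\}$, and let $Q$ be symmetric.
We apply SQPCC to
\begin{equation}\label{eq:model}
\min_{w\in\R^n}\ \tfrac12w^\top Qw\quad\mathrm{s.t.}\quad-2w_i\le0\ \ (i\in\mathcal N),\qquad0\le2x\perp2y\ge0,
\end{equation}
with the constant matrix $B^k=B=\operatorname{diag}(\tfrac12,1,\dots,1)$.
The factors $2$ keep the multipliers from enlarging $\gamma$.
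We call $\theta=B^{-1}(B-Q)w^k$ the vector of \emph{targets}.

\begin{lemma}\label{lem:model}
Let $\|Q-I\|\le\eta<1$.
\begin{enumerate}[(a)]
\item The origin is the unique global minimizer of~\eqref{eq:model}.
MPCC--LICQ, MPCC--SSOSC and the $\omega$-condition hold at $\bar z=0$, and one can take $\kappa=\frac12+\eta$ and $\gamma=1/(1-\eta)$.
\item The successors of $z^k$ are given by the following rules.
An unconstrained variable takes the value $\theta_i$, and a variable in $\mathcal N$ takes the value $[\theta_i]_+$.
The possible values of $(x,y)$ are
\[
(\theta_x,0)\ \text{ if }\theta_x>0,\qquad
(0,\theta_y)\ \text{ if }\theta_y>0,\qquad
(0,0)\ \text{ if }\theta_x\le0\text{ and }\theta_y\le0 .
\]
The multiplier of a constrained variable is $(w_i^{k+1}-\theta_i)/2$.
\end{enumerate}
\end{lemma}
\textit{Proof.}
In (a), only the value of $\gamma$ needs an argument, since $Q$ is positive definite, $\Psi$ is linear and $\|B-I\|=1/2$.
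For $Q=I$, the inclusion $r\in\Psi(z)+N_\I(z)$ separates by variables.
An unconstrained variable equals its residual.
A constrained variable and its multiplier, with residuals $r_1,r_2$, equal $(r_1,0)$ or $(r_2/2,\ r_2/4-r_1/2)$.
Both linear maps have norm at most $1$, and they agree on the switching line $r_2=2r_1$.
So each branch solution map is $1$-Lipschitz.
For general $Q$, move $(Q-I)w$ into the residual.
Two solutions then satisfy $\|z-z'\|\le\|r-r'\|+\eta\|z-z'\|$, which gives the Lipschitz constant $1/(1-\eta)$.

For (b), the objective of~\eqref{eq:qpcc} equals $\frac12\|w^{k+1}-\theta\|_B^2$ up to a constant.
It is separable, and the stated rules are its S-stationarity conditions.
\qed

\begin{example}\label{ex:sharp}
For $Q=I$ we have $\gamma\kappa=1/2$ and $s^{k+1}=-s^k$.
No sequence with $s^0\ne0$ converges.
Thus the condition $\gamma\kappa<1/2$ in Theorem~\ref{th:half} is sharp.
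\end{example}

\section{An exact criterion for quadratic problems}\label{sec:criterion}
In this section, $f$ is quadratic with Hessian $Q$, the constraints are affine, and $B^k=B$ is any constant positive definite matrix.
Put $E=B-Q$.
The \emph{critical cone} $\K$ at an S-stationary point $\bar z$ is the set of all $v$ such that
\begin{align*}
&\nabla h^\top v=0,\qquad \nabla g_i^\top v\le0\ \ (g_i(\bar w)=0),\qquad
\nabla G_i^\top v=0\ \ (i\in\I_{0+}),\qquad\nabla H_i^\top v=0\ \ (i\in\I_{+0}),\\
&0\le\nabla G_i^\top v\perp\nabla H_i^\top v\ge0\ \ (i\in\I_{00}),
\end{align*}
and such that each of these inequalities with a positive multiplier in $\bar z$ holds with equality.
The cone $\K$ is closed, and it is convex under PULSC.
Define
\[
\varrho=\max\{v^\top Ed\mid v,d\in\K,\ \|v\|_B\le1,\ \|d\|_B\le1\}.
\]
For convex $\K$, this is a cone-constrained singular value in the sense of~\cite{Seeger2023}, truncated at zero.
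The proof below uses symmetry to produce an oscillation of period two, a mechanism familiar from symmetric threshold networks~\cite{Goles1980}.

\begin{theorem}[Exact criterion]\label{th:criterion}
In the setting of this section, let $\bar z$ be S-stationary and satisfy MPCC--LICQ.
\begin{enumerate}[(a)]
\item Uniform local convergence holds if and only if $\varrho<1$.
In that case, existential local convergence holds as well.
\item Under PULSC, existential local convergence holds if and only if $\varrho<1$.
\item If the problem data, $B$ and $\bar z$ are rational, then it is decidable whether $\varrho<1$.
\end{enumerate}
\end{theorem}
\textit{Proof.}
Collect the multipliers in $\pi$, so that $\nabla_w\Lag(z)=\nabla f(w)+A\pi$ with a constant matrix $A$.
With $d=w^k-\bar w$ and $v=w^{k+1}-\bar w$, the stationarity equation of~\eqref{eq:qpcc} is
\begin{equation}\label{eq:step}
Bv-Ed+A(\pi^{k+1}-\bar\pi)=0 .
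\end{equation}
Choose $\rho$ such that all constraint functions and multipliers that are nonzero at $\bar z$ keep their signs on $\B_\rho(\bar z)$.

\textbf{Part I: successors near $\bar z$.}
Let $z^{k+1}\in\B_\rho(\bar z)$.
A constraint function with a nonzero multiplier in $\bar\pi$ or $\pi^{k+1}$ vanishes at both $w^{k+1}$ and $\bar w$.
Since $w^{k+1}$ is feasible, we obtain $v\in\K$ and $v^\top A(\pi^{k+1}-\bar\pi)=0$.
By~\eqref{eq:step} and linear independence,
\begin{equation}\label{eq:energy}
\|v\|_B^2=v^\top Ed,\qquad\|z^{k+1}-\bar z\|\le C_1\|d\|
\end{equation}
for a constant $C_1$.

We compare such successors with the solutions of
\begin{equation}\label{eq:projection}
\min_{v\in\K}\ \tfrac12\|v\|_B^2-v^\top Ed .
\end{equation}
This is an MPCC in which the pairs with a positive multiplier have become ordinary constraints.
Its constraint gradients are linearly independent.
A global minimizer exists, has norm $O(\|d\|)$, and is S-stationary with multipliers $\Delta\pi=O(\|d\|)$.
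Extend $\Delta\pi$ by zeros for the inactive constraints.
For small $d$, the positive entries of $\bar\pi$ stay positive in $\bar\pi+\Delta\pi$, so $(\bar w+v,\bar\pi+\Delta\pi)$ is a successor in $\B_\rho(\bar z)$.

Conversely, under PULSC problem~\eqref{eq:projection} is a strictly convex QP.
By~\eqref{eq:step}, every successor in $\B_\rho(\bar z)$ satisfies its KKT conditions and hence gives its unique minimizer.

\textbf{Part II: the case $\varrho<1$.}
For a sequence in $\B_\rho(\bar z)$, Part~I gives $\|w^{k+1}-\bar w\|_B\le\varrho\|w^k-\bar w\|_B$ for all $k\ge1$.
Together with the second relation in~\eqref{eq:energy}, this proves uniform local convergence.
If $z^0$ is close enough to $\bar z$, then $d$ remains small and the sequence can always be continued in $\B_\rho(\bar z)$.
This proves existential local convergence.

\textbf{Part III: the case $\varrho\ge1$.}
Let $v_*,d_*$ attain the maximum that defines $\varrho$.
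Both have $B$-norm $1$.
For $d=d_*$, the objective of~\eqref{eq:projection} is at least $\frac12\|v\|_B^2-\varrho\|v\|_B\ge-\varrho^2/2$, with equality at $v=\varrho v_*$.
Since $E$ is symmetric, $\varrho d_*$ is likewise a minimizer for $d=v_*$.
Starting at $(\bar w+\tau d_*,\bar\pi)$, we can therefore generate the primal errors
\[
\tau d_*,\quad\tau\varrho v_*,\quad\tau\varrho^2d_*,\quad\dots
\]
inside any given ball for any given number of steps, if $\tau>0$ is small enough.
Uniform local convergence thus fails.
Under PULSC, every sequence from this point that stays in $\B_\rho(\bar z)$ has exactly these errors, so existential local convergence fails too.

Finally, $\varrho<1$ is a first-order sentence over the reals with rational coefficients.
Such sentences are decidable~\cite{Tarski1951}.
\qed

Part~(b) includes classical SQP, with any number of weakly active inequalities.
It leaves open only the case in which some pair has $G_i(\bar w)=H_i(\bar w)=\bar\xi_i=\bar\nu_i=0$.
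Problem~\eqref{eq:model} has exactly one such pair.

\section{Undecidability above the threshold}\label{sec:undecidable}
\subsection{Main result}
An instance of \emph{Post's correspondence problem} (PCP) consists here of seven pairs $(U_i,V_i)$ of words over the alphabet $\{1,2\}$.
A solution is a nonempty index sequence $\bi=(i_1,\dots,i_L)$ with $U_{i_1}\cdots U_{i_L}=V_{i_1}\cdots V_{i_L}$.
It is undecidable whether such an instance has a solution~\cite{Matiyasevich2005}.

\begin{theorem}[Undecidability]\label{th:main}
Let $n=171$.
There is a fixed index set $\mathcal N$ with the following property.
For every rational $\eta\in(0,1)$, one can compute from a PCP instance a rational symmetric matrix $Q$ with $\|Q-I\|\le\eta$ such that SQPCC on~\eqref{eq:model}, with $B=\operatorname{diag}(\frac12,1,\dots,1)$, behaves as follows.
\begin{enumerate}[(a)]
\item If the instance has no solution, then $\|w^k\|\to\infty$ for every infinite SQPCC sequence whose starting point $w^0$ lies in a cone $\U$.
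This cone has nonempty interior, contains feasible points, and does not depend on the instance.
\item If the instance has a solution, then there are $C>0$ and $q\in(0,1)$ such that every $z^0$ starts an SQPCC sequence with $\|z^k\|\le Cq^k\|z^0\|$ for all $k$.
\end{enumerate}
Consequently, for every $\kappa_*>1/2$, existential local convergence is undecidable among the problems~\eqref{eq:model} that satisfy MPCC--LICQ, MPCC--SSOSC and $\gamma\kappa<\kappa_*$.
\end{theorem}

The idea is as follows.
The variable $s$ oscillates as in Example~\ref{ex:sharp} and supplies the scale of all other variables.
At every second step, $y$ has a positive target.
Choosing $y$ amplifies the oscillation slightly, while skipping $y$ in favor of $x$ lets it decay.
At first, two consecutive skips are impossible, so the oscillation grows.
The distances between skips spell an index sequence, whose matrix product is evaluated exactly.
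If that sequence solves the PCP instance, then the target of $x$ can be kept positive at all later choices, and the oscillation can be damped to zero.

\subsection{Construction of the matrix}\label{sec:construction}
We start with a standard encoding of PCP.

\begin{lemma}\label{lem:pcp}
Let $\varphi_0=(1,0,\dots,0)\in\R^7$ and $u=\frac12(0,1,0,0,-1,2,-1)$.
From a PCP instance one can compute rational matrices $M_1,\dots,M_7\in[0,1]^{7\times7}$ such that $\varphi(\bi):=M_{i_L}\cdots M_{i_1}\varphi_0$ satisfies $u^\top\varphi(\bi)>0$ if and only if $\bi$ is a solution.
\end{lemma}
\textit{Proof.}
Let $X$ and $Y$ be the two concatenated words, read as numbers in base $3$.
Distinct words give distinct numbers.
Let $\chi=0$ for the empty index sequence and $\chi=1$ otherwise.
Appending an index sets $\chi$ to $1$ and transforms each of $X,Y$ by an affine map with nonnegative integer coefficients.
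It therefore acts on $(1,\chi,X,Y,X^2,XY,Y^2)$ by a nonnegative integer matrix.
The product of this vector with $2u$ is $\chi-(X-Y)^2$, which is positive exactly for solutions.
Dividing each matrix by its largest entry preserves this sign.
\qed

Table~\ref{tab:variables} lists the $171$ variables.
The set $\mathcal N$ consists of those marked ``$\ge0$''.
Each variable has a \emph{level} and a linear \emph{forward term}, which involves only variables of lower level.
Let $F$ be the matrix whose rows are the forward terms.

\begin{table}[ht]
\centering
\caption{The variables. Here $c=c_++c_-$, and $1\le j\le18$ unless stated otherwise.}\label{tab:variables}
\begin{tabular}{lllll}
\hline
Variable & Level & Constraint & Forward term & Role\\
\hline
$s$ & $0$ & none & $0$ & oscillator\\
$y$ & $1$ & pair & $s$ & amplifies $s$\\
$c_+,\ c_-$ & $2$ & $\ge0$ & $s,\ -s$ & provide $|s|$\\
$d_1$ & $3$ & none & $c_+-y$ & detects a skip\\
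$d_j\ (j\ge2)$ & $j+2$ & none & $d_{j-1}$ & delay line\\
$e$ & $21$ & $\ge0$ & $y-c/2$ & enables a skip\\
$b_j$ & $21$ & $\ge0$ & $c/2-d_j+\sum_{i<j}d_i$ & blocks $p_j$\\
$p_j\in\R^7$ & $22$ & $\ge0$ & $-b_j\mathbf 1+1_{\{j=18\}}\,c\,\varphi_0/4$ & memory\\
$t$ & $23$ & $\ge0$ & $u^\top p_1$ & tests for a solution\\
$\ell$ & $24$ & $\ge0$ & $t$ & stores success\\
$x$ & $25$ & pair & $e+\ell$ & alternative to $y$\\
$\tilde x$ & $25$ & none & $e-\ell$ & offsets the effect of $x$ on $\ell$\\
\hline
\end{tabular}
\end{table}

Put $M_8=I$.
Let $W$ be the symmetric matrix that couples only the memory vectors $p_j$, with $7\times7$ blocks
\begin{equation}\label{eq:W}
W_{j+1,j}=I\quad(1\le j\le16),\qquad W_{1,2i+2}=M_i\quad(1\le i\le8).
\end{equation}
The transposed positions hold the transposed blocks, and all other blocks vanish.
In particular, $W_{18,17}=0$.

For a small rational $\delta>0$, let $D=\operatorname{diag}(\delta^{\lev(i)})$ and define $Q=B-E$ by
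\[
E=DFD^{-1}+(DFD^{-1})^\top+\delta^2W-\tfrac12\big(1-\tfrac{\delta^2}4\big)\operatorname{diag}(1,0,\dots,0).
\]
All entries of $Q-I$ have modulus at most $\delta$, so $\|Q-I\|\le n\delta$.

The dimension is fixed and the entries of $F$ and $W$ lie in $[-1,1]$.
Hence all constants in the $O(\cdot)$ terms below are independent of the instance, of $\delta$ and of $k$.
The arguments hold for all $\delta\le\delta_0$, where $\delta_0>0$ is an absolute rational constant.
We take $\delta=\min(\delta_0,\eta/n)$.

From now on, the variable names refer to the scaled vector $\hat w=D^{-1}w$.
The rules of Lemma~\ref{lem:model}(b) are invariant under this scaling.
The scaled targets are
\[
\Big(F+B^{-1}D^{-2}F^\top D^2+\delta^2W-\big(1-\tfrac{\delta^2}4\big)\operatorname{diag}(1,0,\dots,0)\Big)\hat w^k .
\]
The $(j,i)$ entry of $D^{-2}F^\top D^2$ is $F_{ij}\delta^{2(\lev(i)-\lev(j))}$.
Therefore \emph{the target of every variable other than $s$ equals its forward term up to $O(\delta^2)\|\hat w^k\|$.}
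For six kinds of variables we need the exact relations:
\begin{subequations}\label{eq:exact}
\begin{align}
s^{k+1}&=-(1-\delta^2/4)s^k+2\delta^2y^k+2\delta^4(c_+^k-c_-^k),\label{eq:s}\\
p_j^{k+1}&=\big[\delta^2(Wp^k)_j-b_j^k\mathbf 1+1_{\{j=18\}}\,c^k\varphi_0/4+1_{\{j=1\}}\,\delta^2t^ku\big]_+,\label{eq:p}\\
t^{k+1}&=[u^\top p_1^k+\delta^2\ell^k]_+,\label{eq:t}\\
\ell^{k+1}&=[t^k+\delta^2(x^k-\tilde x^k)]_+,\label{eq:l}\\
\tilde x^{k+1}&=e^k-\ell^k,\qquad\text{and the target of $x^{k+1}$ is }e^k+\ell^k.\label{eq:x}
\end{align}
\end{subequations}
Here $(Wp)_j=\sum_iW_{j,i}\,p_i$.

Finally, let $\hat w_\circ$ be the feasible point with $s=c_-=1$, all $b_j=\frac12$, and all other variables zero.
In scaled variables, the cone $\U$ consists of the positive multiples of all $\hat w$ with
\begin{equation}\label{eq:U}
\|\hat w-\hat w_\circ\|_\infty\le\delta^2,\qquad\ell\le0\le e,\qquad t\le0,\qquad x\le\tilde x,\qquad u^\top p_1\le0 .
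\end{equation}
It contains $\hat w_\circ$ and has nonempty interior.

\subsection{Behavior of the iterates}
We first show that either the iterates converge or $s$ eventually dominates them.
Define
\[
\|\hat w\|_*=\max_i\frac{|\hat w_i|}{(4n)^{\lev(i)}},\qquad
\D=\{\hat w\ne0\mid|s|=\|\hat w\|_*\},
\]
and note that $\U\subset\D$.

\begin{lemma}\label{lem:cone}
Every step satisfies $\|\hat w^{k+1}\|_*\le2\|\hat w^k\|_*$.
If $\hat w^{k+1}\notin\D$, then $\|\hat w^{k+1}\|_*\le\frac12\|\hat w^k\|_*$.
If $\hat w^k\in\D$, then $\hat w^{k+1}\in\D$.
\end{lemma}
\textit{Proof.}
No variable exceeds its target in modulus.
The forward term of variable $i$ has modulus at most $n(4n)^{\lev(i)-1}\|\hat w^k\|_*$.
So each variable other than $s$ contributes at most $(\frac14+O(\delta^2))\|\hat w^k\|_*\le\frac12\|\hat w^k\|_*$ to the maximum that defines $\|\hat w^{k+1}\|_*$.
Moreover, $s^{k+1}=-s^k+O(\delta^2)\|\hat w^k\|_*$.
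The three claims follow.
\qed

Now let $\hat w^0\in\D$ and put $\sigma_k=|s^k|$.
We call $k\ge1$ a \emph{decision time} if $s^{k-1}>0$.
A decision time with $y^k=0$ is a \emph{skip}.
Let $o_k=1$ if $k$ is a skip, and let $o_k=0$ for all other integers $k$.
The \emph{age} at time $k$ is
\[
a(k)=\min\{j\ge1\mid o_{k-2-j}=1\},\qquad\min\emptyset=\infty .
\]
Thus $a(k)=1$ exactly when $k-3$ is a skip.
In that case, $a(k-1)$ is the distance from this skip to the preceding one, or $\infty$ if there is none.
In all other cases, $a(k)=a(k-1)+1$.

\begin{lemma}\label{lem:control}
Every SQPCC sequence with $\hat w^0\in\D$ has the following properties.
\begin{enumerate}[(a)]
\item The sign of $s^k$ alternates.
If $k\ge1$ is not a decision time, then $y^k=0$.
At a decision time $k$, the choice $y^k>0$ is always available, and a skip is available if and only if $e^{k-1}+\ell^{k-1}>0$.
\item For $k\ge1$, we have $e^{k+1}>0$ if and only if $y^k>0$.
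\item For $k\ge1$, we have $\sigma_{k+1}/\sigma_k=1-\delta^2/4+2\delta^2\,1_{\{y^k>0\}}+O(\delta^4)$.
\item For $k\ge21$, we have $p_j^k=0$ for all $j\ne a(k)$, and $b_{a(k)}^{k-1}=0$ if $a(k)\le18$.
If $\hat w^0\in\U$, this holds for all $k\ge1$.
\end{enumerate}
\end{lemma}
\textit{Proof.}
By Lemma~\ref{lem:cone}, $\|\hat w^k\|=O(\sigma_k)$.
Write $\approx$ for equality up to $O(\delta^2)\sigma_k$.
Then $s^k\approx-s^{k-1}$, so the signs alternate and $\sigma_k\approx\sigma_{k-1}$.
The targets of $y^k$, $c_+^k$ and $c_-^k$ are $\approx s^{k-1}$, $\approx s^{k-1}$ and $\approx-s^{k-1}$, respectively.
With Lemma~\ref{lem:model}(b) and~\eqref{eq:x}, this proves (a).
For $k\ge1$, it also gives $y^k\approx\sigma_k$ whenever $y^k>0$, and
\begin{equation}\label{eq:signals}
c^k\approx\sigma_k,\qquad c_+^k-y^k\approx o_k\sigma_k .
\end{equation}
The target of $e^{k+1}$ is therefore $\approx\sigma_k/2$ if $y^k>0$ and $\approx-\sigma_k/2$ otherwise.
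This proves (b).
Claim (c) follows from~\eqref{eq:s}, because $y^k>0$ implies $s^k<0$.

Following~\eqref{eq:signals} along the delay line, for at most $18$ steps, we obtain
\begin{equation}\label{eq:delay}
d_j^k\approx o_{k-j}\,\sigma_k\qquad(k\ge j+1).
\end{equation}
For $k\ge21$, the target of $b_j^{k-1}$ is thus
\[
\approx\Big(\frac12-o_{k-2-j}+\sum_{i<j}o_{k-2-i}\Big)\sigma_{k-1}.
\]
The bracket equals $-\frac12$ if $j=a(k)$, and it is at least $\frac12$ otherwise.
In the first case, $b_j^{k-1}=0$.
In the second case, $b_j^{k-1}\ge\sigma_{k-1}/3$.
Every component of the target of $p_j^k$ is then at most $(-\frac13+\frac14+O(\delta^2))\sigma_{k-1}<0$, so $p_j^k=0$.

If $\hat w^0\in\U$, then~\eqref{eq:signals} and~\eqref{eq:delay} hold at $k=0$ by~\eqref{eq:U}, and hence for all $k\ge0$.
The argument above then applies for $k\ge2$.
For $k=1$, we have $a(1)=\infty$, and $b_j^0\ge\sigma_0/3$ for all $j$ by~\eqref{eq:U}.
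\qed

The control variables are known only up to $O(\delta^2)$.
However, Lemma~\ref{lem:control}(d) gives exact zeros, so these errors do not distort the memory.
Define its content by $\psi^k=p^k_{a(k)}$ if $a(k)\le18$, and by $\psi^k=0$ otherwise.

\begin{lemma}\label{lem:memory}
Let $k\ge2$, and suppose that Lemma~\ref{lem:control}(d) applies at times $k-1$ and $k$. Then
\[
\psi^k=
\begin{cases}
\delta^2\psi^{k-1}&\text{if }2\le a(k)\le17,\\
c^{k-1}\varphi_0/4,\text{ with }c^{k-1}>0,&\text{if }a(k)=18,\\
\delta^2M_i\psi^{k-1}&\text{if }a(k)=1,\ t^{k-1}=0,\ a(k-1)=2i+2,\ 1\le i\le8,\\
0&\text{if }a(k)=1,\ t^{k-1}=0,\ a(k-1)>18.
\end{cases}
\]
\end{lemma}
\textit{Proof.}
Use~\eqref{eq:p} for $j=a(k)$.
We have $b_j^{k-1}=0$.
Moreover, $(Wp^{k-1})_j$ equals $W_{j,a(k-1)}\psi^{k-1}$ if $a(k-1)\le18$, and it vanishes otherwise.
Insert the blocks~\eqref{eq:W}.
Each resulting vector is nonnegative, so the positive part has no effect.
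Positivity of $c^{k-1}$ follows from~\eqref{eq:signals}.
\qed

In words, a distance of $18$ between two skips resets the memory to a multiple of $\varphi_0$.
A distance of $2i+2$ with $1\le i\le7$ applies $M_i$, up to a positive factor.

\subsection{Proof of the main result}
\textit{Proof of Theorem~\ref{th:main}.}
Part~I shows that sequences from $\U$ grow for at least as many steps as a shortest solution has indices.
Part~II describes a state from which convergence can be enforced.
Part~III uses a solution to reach that state.

\textbf{Part I.}
Let $L_*$ be the length of a shortest solution, with $L_*=\infty$ if there is none.
Take any SQPCC sequence with $\hat w^0\in\U$.
We claim that, for all integers $k$ with $1\le k\le L_*$,
\begin{equation}\label{eq:invariant}
t^k=\ell^k=0,\qquad x^k\le\tilde x^k,\qquad
\psi^k\in\R_{\ge0}\,\varphi(\bi)\ \text{ for some $\bi$ of length at most $k$}.
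\end{equation}
The sequence $\bi$ may be empty.

For $k=1$, relations~\eqref{eq:exact} and~\eqref{eq:U} give $t^1=\ell^1=0$ and
\[
x^1\le[e^0+\ell^0]_+\le e^0-\ell^0=\tilde x^1 .
\]
Moreover, $\psi^1=0$ because $a(1)=\infty$.

Suppose that~\eqref{eq:invariant} holds up to a time $k<L_*$.
By Lemma~\ref{lem:control}(d), $p_1^k$ is either $0$ or $\psi^k$.
Lemma~\ref{lem:pcp} then gives $u^\top p_1^k\le0$.
Hence~\eqref{eq:t}--\eqref{eq:x} yield $t^{k+1}=\ell^{k+1}=0$ and $x^{k+1}\le e^k=\tilde x^{k+1}$.
By Lemma~\ref{lem:control}(a) and (b),
\begin{equation}\label{eq:noskip}
\text{if $\tau$ is a skip and $\ell^{\tau+1}=0$, then $\tau+2$ is not a skip.}
\end{equation}
So if $a(k+1)=1$, then $a(k)$ is either $\infty$ or an even number that is at least $4$.
Thus $a(k+1)>18$, or one of the cases of Lemma~\ref{lem:memory} applies at time $k+1$.
In every case, $\psi^{k+1}$ has the required form.
This proves~\eqref{eq:invariant}.

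By~\eqref{eq:invariant} and~\eqref{eq:noskip}, any four consecutive times between $1$ and $L_*$ include one with $y^k>0$.
By Lemma~\ref{lem:control}(c), these four steps multiply $\sigma$ by at least $1+\delta^2+O(\delta^4)$.
Hence
\begin{equation}\label{eq:growth}
\sigma_{1+4j}\ge(1+\delta^2/2)^j\,\sigma_1\qquad\text{whenever }4j\le L_* .
\end{equation}
For $L_*=\infty$, this proves (a).

\textbf{Part II.}
Let $\hat w^0\in\D$.
The \emph{greedy rule} chooses $x>0$ whenever the target of $x$ is positive.
For $k\ge1$ we have $e^k,\ell^k,t^k\ge0$.
A greedy step from time $k$ therefore gives $x^{k+1}=e^k+\ell^k$, and by~\eqref{eq:l} and~\eqref{eq:x},
\begin{equation}\label{eq:latch}
\ell^{k+2}=t^{k+1}+2\delta^2\ell^k .
\end{equation}
Call a time $k\ge1$ \emph{successful} if $s^k>0$ and $\ell^k>0$.
Suppose that we use the greedy rule from a successful time $k$ onward.
Then~\eqref{eq:latch} shows that $k+2,k+4,\dots$ are successful, so all later decision times are skips.
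By Lemma~\ref{lem:control}(c), $\sigma_{j+1}\le q\sigma_j$ for all $j>k$, where $q=1-\delta^2/8$.

\textbf{Part III.}
Let $\bi=(i_1,\dots,i_L)$ be a solution, and first assume that $\hat w^0\in\D$.
Let $\tau_0$ be the decision time in $\{21,22\}$, and put
\[
\tau_1=\tau_0+18,\qquad\tau_{j+1}=\tau_j+2i_j+2\quad(1\le j\le L),\qquad\tau=\tau_{L+1}.
\]
Up to time $\tau$, skip exactly at $\tau_0,\dots,\tau_{L+1}$.
Afterwards, use the greedy rule.
Each planned skip is available by Lemma~\ref{lem:control}(a) and (b), because the preceding decision time is not a skip.

We claim that some time $k\le\tau+5$ is successful.
Suppose that no time up to $\tau+1$ is, and let $1\le j\le L+1$.
Since $s^{\tau_j+1}>0$, we have $\ell^{\tau_j+1}=0$.
Since $a(\tau_j+1)=\tau_j-\tau_{j-1}-1\ge3$, we have $p_1^{\tau_j+1}=0$.
Hence $t^{\tau_j+2}=0$ by~\eqref{eq:t}, and the third case of Lemma~\ref{lem:memory} applies at time $\tau_j+3$.

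Now $a(\tau_1+2)=18$, so $\psi^{\tau_1+2}$ and $\psi^{\tau_1+3}$ are positive multiples of $\varphi_0$.
By Lemma~\ref{lem:memory} and induction on $j$, the vector $\psi^{\tau_{j+1}+3}$ is a positive multiple of $M_{i_j}\cdots M_{i_1}\varphi_0$.
In particular, $p_1^{\tau+3}$ is a positive multiple of $\varphi(\bi)$.
Thus $t^{\tau+4}>0$ by~\eqref{eq:t}, and $\ell^{\tau+5}>0$ by~\eqref{eq:latch}.
Since $s^{\tau+5}>0$, the claim follows.

We switch to the greedy rule at the first successful time, which is at most $45+16L$.
By Lemma~\ref{lem:cone} and Part~II, the resulting sequence satisfies $\|\hat w^k\|_*\le(2/q)^{46+16L}q^k\|\hat w^0\|_*$.

If $\hat w^0\notin\D$, take arbitrary steps until the sequence enters $\D$, and then proceed as above.
By Lemma~\ref{lem:cone}, every step that ends outside $\D$ at least halves the norm, and the entering step at most doubles it.
So a bound of the same form holds, whether or not the sequence ever enters $\D$.
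Undoing the scaling and using the multiplier formula in Lemma~\ref{lem:model}(b) proves (b).

By (a) and (b), existential local convergence holds if and only if the PCP instance has a solution.
Lemma~\ref{lem:model}(a) gives the regularity conditions and $\gamma\kappa=(\frac12+\eta)/(1-\eta)$, which is below $\kappa_*$ for small $\eta$.
This proves the last assertion.
\qed

\subsection{Consequences for the convergence region and for global QPCC solvers}
Below the threshold, Theorem~\ref{th:half} allows $\varepsilon'=\varepsilon$ in Definition~\ref{def:conv} for all small $\varepsilon$.
Above it, convergence may require a long excursion away from the solution.

\begin{corollary}\label{cor:consequences}
Fix $\eta$, and consider the matrices $Q$ constructed from solvable PCP instances.
\begin{enumerate}[(a)]
\item Let $R(Q)>0$ be the supremum of the radii $\varepsilon'$ that are admissible in Definition~\ref{def:conv} for $\varepsilon=1$.
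No computable function $\beta$ with positive integer values satisfies $R(Q)\ge1/\beta(\operatorname{size}Q)$ for all these $Q$, where $\operatorname{size}Q$ is the bit length.
\item If every QPCC is solved to global optimality, then $\|w^k\|\to\infty$ for every starting point in $\D$, although each such point also starts a convergent SQPCC sequence.
\end{enumerate}
\end{corollary}
\textit{Proof.}
(a) Suppose that $\beta$ exists, and abbreviate its value by $\beta$.
Start with zero multipliers at the positive multiple of $D\hat w_\circ$ that has norm $1/(2\beta)$.
Then $\sigma_1\ge1/(8\beta)$.
Some sequence from this point stays in the unit ball, so~\eqref{eq:growth} gives
\[
(1+\delta^2/2)^{\lfloor L_*/4\rfloor}\le8\beta .
\]
This is a computable bound on the length of a shortest solution.
Exhaustive search would then decide PCP.

(b) Relative to $(x,y)=(0,0)$, choosing $x$ or $y$ lowers the QPCC objective by half the square of the corresponding unscaled target.
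At a decision time $k$, this target is at least $\delta\sigma_{k-1}/2$ for $y$, and it is $O(\delta^{25})\sigma_{k-1}$ for $x$.
A global minimizer therefore never skips, and Lemma~\ref{lem:control}(c) gives divergence.
\qed

\begin{remark}
Theorem~\ref{th:main} does not depend on the details of Definition~\ref{def:conv}.
It applies to every convergence property that follows from~(b) and is excluded by~(a).
Examples are the existence of a convergent sequence from one given point of $\U$, or from almost every point near the solution.
It does not apply to a one-step contraction inequality such as~\eqref{eq:contraction}, which the sequences in~(b) need not satisfy.
The construction also uses exact S-stationary points and a very small $\delta$.
It limits what a general theorem can say, and it makes no prediction about typical numerical behavior.
\end{remark}

\section{Conclusions and future work}\label{sec:conclusion}
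The $\kappa$-condition for SQPCC can be relaxed from $\gamma\kappa<1/3$ to $\gamma\kappa<1/2$, and no further.
Immediately above this threshold, no decidable condition is both necessary and sufficient for the existence of locally convergent sequences.
For quadratic problems with affine constraints, MPCC--LICQ and a constant positive definite Hessian approximation, the source of the difficulty is clear.
Uniform local convergence is always decidable, and existential local convergence is decidable under PULSC.
One biactive pair with two zero multipliers makes the latter undecidable.

Our examples contain many weakly active bounds.
We do not know whether one complementarity pair suffices when the ordinary inequalities satisfy strict complementarity.
The proof also uses that $(x,y)=(0,0)$ is not S-stationary when $\theta_x=0<\theta_y$.
This point is M-stationary, so a variant of SQPCC that accepts M-stationary subproblem solutions would need a different argument.

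\end{document}
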